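# A short proof that cross-validation is asymptotically optimal for kernel density estimators under right censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary, self-contained proof is given of the theorem of Marron and Padgett that least-squares cross-validation selects an asymptotically optimal bandwidth from $[n^{-1+\varepsilon},n^{-\varepsilon}]$ when the data are randomly right-censored. Error is measured by a weighted integrated squared error, on an interval that stops short of the right endpoint of the observations. One lemma on weighted averages over pairs yields both this theorem and the accompanying representation of the error. Both standard estimators are treated together. The density need only be locally bounded, and the kernel, which is Hölder continuous with compact support, may change sign.

*AMS subject classifications.* Primary 62G07; secondary 62G20, 62N01.

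*Key words and phrases.* Density estimation, random censorship, cross-validation, optimal bandwidth, decoupling.

## 1. Introduction

Two kernel estimators are in common use for the density of a right-censored lifetime [Blum and Susarla (1980) and Földes, Rejtő and Winter (1981)]. Each requires a bandwidth that balances variance against bias. Marron and Padgett (1987) proved that, for either estimator, a censored-data form of the cross-validation rule of Rudemo (1982) and Bowman (1984) asymptotically attains the smallest integrated squared error. This paper gives a simpler proof of their result.

For complete samples, such optimality goes back to Hall (1983) and Stone (1984). Nolan and Pollard (1987) approach it through the theory of $U$-processes. Lerasle, Magalhães and Reynaud-Bouret (2015) obtain related oracle inequalities from an exponential bound for $U$-statistics that originates with Giné, Latała and Zinn (2000). Censoring adds a difficulty, because each observation carries an estimated weight that depends on the whole sample. Later work on censored data includes Patil (1993), on the rate of convergence of the selected bandwidth, and Keleş, van der Laan and Dudoit (2004), on selection among predictors.

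The closest earlier proof known to us is the original one. It conditions on the number of uncensored observations and then corrects for the fluctuation of that number. It needs separate high-moment bounds for the integrated error, the cross-validation term and a leave-one-out average squared error, and for these it refers to the methods of Marron (1985) and Marron and Härdle (1986). It also uses the consistency results of Csörgő and Horváth (1983).

Here the three moment bounds are replaced by one short statement, Lemma 1 of Section 5, which is applied twice. Its point is that perturbing the rows and columns of a double sum by factors close to one changes the sum, to first order, only through its row and column totals. It therefore does not matter how the weights depend on the sample. No conditioning on the number of uncensored observations, cumulant calculation or theorem on $U$-statistics is needed. Every stochastic bound, including the one for the product-limit estimator, comes from expanding an even power of a sum of independent variables.

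Several ingredients are borrowed. The comparison with estimators that use the true censoring distribution, the grid of bandwidths and the final comparison of minimizers are in Marron and Padgett (1987). Lemma 1 uses the projection of Hoeffding (1948) and a standard decoupling device, averaging over splits of the sample [see de la Peña and Giné (1999) for decoupling in general]. The use of that device with two successive moment bounds, and the notation $\prec$, are adapted from Erdős, Knowles, Yau and Yin (2013).

Section 2 defines the estimators and lists the assumptions. The representation of the error is stated in Section 3 and the optimality theorem in Section 4. The proofs are in Section 5.

## 2. The estimators

Let $X_1^0,X_2^0,\ldots$ be i.i.d. nonnegative lifetimes with distribution function $F$ and density $f$. Let $U_1,U_2,\ldots$ be i.i.d. nonnegative censoring times, independent of the lifetimes, with continuous distribution function $H$. Put $G=1-H$. The observations are $Y_i=(X_i,\Delta_i)$, $i\le n$, where
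$$X_i=\min(X_i^0,U_i),\qquad \Delta_i=1_{[X_i^0\le U_i]}.$$
Thus $X_i$ has the continuous survival function $S=(1-F)G$, and the uncensored observations have subdensity $fG$. Marron and Padgett write $f^0$ and $H^*$ for $f$ and $G$.

Let $N_i=\#\{j\le n:X_j\ge X_i\}$. The product-limit estimator of $G$ and its Blum–Susarla modification are
$$\hat H_n(t)=\prod_{X_i<t}\Big(1-\frac1{N_i}\Big)^{1-\Delta_i},\qquad H_n^*(t)=\prod_{X_i<t}\Big(\frac{N_i}{N_i+1}\Big)^{1-\Delta_i}.$$
With $K_h(x)=h^{-1}K(x/h)$, the two density estimators are
$$f_n(x)=\frac1n\sum_{j=1}^n\frac{\Delta_jK_h(x-X_j)}{\hat H_n(X_j)},\qquad f_n^*(x)=\frac1n\sum_{j=1}^n\frac{\Delta_jK_h(x-X_j)}{H_n^*(x)}.\tag{2.1}$$
The first is the smoothed product-limit estimator of $F$, whose jump at $X_j$ is $\Delta_j/[n\hat H_n(X_j)]$ [Susarla, Tsai and Van Ryzin (1984)]. We write $\hat f$ for either estimator and measure its error by
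$$\mathrm{ISE}(h)=\int(\hat f-f)^2w.$$

The following conditions are assumed throughout.

- **(A1)** $K$ is Hölder continuous, has compact support and integrates to one.
- **(A2)** The weight $w$ is nonnegative and bounded, vanishes outside $[0,T]$, and satisfies $\int fw>0$.
- **(A3)** For some $\tau>T$, $S(\tau)>0$ and $f$ is bounded on $[0,\tau]$.
- **(A4)** The bandwidth ranges over $I_n=[n^{-1+\varepsilon},n^{-\varepsilon}]$, where $0<\varepsilon\le1/2$ is fixed.

Almost surely the largest observation eventually exceeds $\tau$. Conventions for the product-limit estimators at and beyond that observation therefore play no role.

## 3. Representation of the error

Define
$$a=\Big(\int K^2\Big)\Big(\int\frac{fw}{G}\Big),\qquad b=\int B^2w,$$
where the bias function is
$$B(x)=\begin{cases}\displaystyle\int K(u)\,[f(x-hu)-f(x)]\,du,&\hat f=f_n,\\[2ex]\displaystyle\frac1{G(x)}\int K(u)\,[(fG)(x-hu)-(fG)(x)]\,du,&\hat f=f_n^*.\end{cases}$$

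**THEOREM 3.1.** *Under* (A1)–(A4), *for $\hat f=f_n$ and for $\hat f=f_n^*$,*
$$\sup_{h\in I_n}\left|\frac{\mathrm{ISE}(h)}{a(nh)^{-1}+b}-1\right|\to0\quad a.s.$$

**REMARK 3.1.** Marron and Padgett also assume that $K\ge0$ and that $f$ and $fG$ are Hölder continuous. The condition $\int fw>0$, equivalently $a>0$, is tacit in their paper, where it underlies their lower bound (5.5). It cannot simply be omitted: if $f$ vanishes near the support of $w$, the ratios in both theorems are eventually $0/0$.

## 4. Bandwidth selection by cross-validation

Let $\hat f_i$ be the leave-one-out estimator
$$\hat f_i(x)=\frac1{n-1}\sum_{j\ne i}\frac{\Delta_jK_h(x-X_j)}{H_n^*(X_j)}\qquad\text{or}\qquad \hat f_i(x)=\frac1{n-1}\sum_{j\ne i}\frac{\Delta_jK_h(x-X_j)}{H_n^*(x)},$$
according as $\hat f$ is $f_n$ or $f_n^*$. Let $\hat h_c$ be any minimizer over $I_n$ of the continuous function
$$\mathrm{CV}(h)=\int\hat f^2w-\frac2n\sum_{i=1}^n\hat f_i(X_i)\frac{\Delta_iw(X_i)}{H_n^*(X_i)}.$$

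**THEOREM 4.1.** *Under* (A1)–(A4), *for $\hat f=f_n$ and for $\hat f=f_n^*$, and for every $0<\kappa<\varepsilon/2$,*
$$\frac{\mathrm{ISE}(\hat h_c)}{\inf_{h\in I_n}\mathrm{ISE}(h)}=1+O(n^{-\kappa})\quad a.s.$$

**REMARK 4.1.** Convergence of this ratio to one is the main theorem of Marron and Padgett (1987). The rate is a by-product of the proof and is not claimed to be sharp.

## 5. Proofs of the theorems

Throughout, $C$ and $c$ are positive constants that do not depend on $n$ or $h$, and $C_p$ may also depend on $p$. We take $n$ so large that $K_h(x-t)=0$ whenever $x\le T$, $t>\tau$ and $h\in I_n$. Write $\langle g_1,g_2\rangle=\int g_1g_2w$, with norm $\|\cdot\|_w$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The symbol $\operatorname{av}$ denotes the average over the $n(n-1)$ ordered pairs $i\ne j$.

We use the following elementary forms of the Marcinkiewicz–Zygmund and Rosenthal inequalities. If $\zeta_1,\ldots,\zeta_m$, $m\le n$, are i.i.d., bounded and centered, and $p$ is even, then
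$$\Big\|\sum\zeta_i\Big\|_p\le C_p\sqrt n\,\|\zeta_1\|_p,\qquad \Big\|\sum\zeta_i\Big\|_p\le C_p\big(\sqrt n\,\|\zeta_1\|_2+\|\zeta_1\|_\infty\big).\tag{5.1}$$
To see this, expand $E(\sum\zeta_i)^p$. A term vanishes if some index occurs exactly once. Of the remaining terms, at most $C_pn^l$ have $l$ distinct indices, where $l\le p/2$. Each of these is bounded both by $\|\zeta_1\|_p^p$ and by $\|\zeta_1\|_2^{2l}\|\zeta_1\|_\infty^{p-2l}$.

Let $\lambda\in(0,1]$ be a Hölder exponent of $K$. Let $\Gamma_n\subset I_n$ be a grid of $O(n^{4/\lambda})$ points with mesh at most $n^{-4/\lambda}$. For random $A$ and nonrandom $v>0$, write $A\prec v$ if
$$\max|A|/v=O(n^\delta)\quad\text{a.s., for every }\delta>0.$$
The maximum is over $h\in\Gamma_n$ and over any indices $i,j\le n$ carried by $A$. Such bounds may be added and multiplied. Since the maximum has polynomially many terms, Markov's inequality and the Borel–Cantelli lemma show that
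$$\|A\|_p\le C_pv\ \text{ uniformly, for all even }p\qquad\Longrightarrow\qquad A\prec v.$$
This implication is used below without comment.

**PROOF OF THEOREM 3.1.** For $x\in[0,T]$, let $k_j(x)$ be the $j$th summand in (2.1) with $G$ in place of its estimator, taken as zero if $X_j>\tau$. Put
$$e_j=k_j-f,\qquad\bar f=\frac1n\sum_jk_j,\qquad R=R(h)=E\|\bar f-f\|_w^2.$$
The $e_j$ are i.i.d. with mean $B$. Since $f$ and $1/G$ are bounded on $[0,\tau]$,
$$|e_j(x)|\le C/h,\qquad E|e_j(x)|\le C,\qquad\int|e_j|\,w\le C.\tag{5.2}$$

Now $R=b+n^{-1}E\|k_1\|_w^2+O(n^{-1})$. For the two estimators, $hE\|k_1\|_w^2$ equals
$$\iint K(u)^2\,\frac fG(x-hu)\,w(x)\,du\,dx\qquad\text{and}\qquad\iint K(u)^2\,\frac{(fG)(x-hu)}{G(x)^2}\,w(x)\,du\,dx,$$
respectively. Both tend to $a$ as $h\to0$, by continuity of translation in $L^1$. Hence, uniformly on $I_n$,
$$R=\frac{a+o(1)}{nh}+b,\qquad cn^{-1+\varepsilon}\le\frac c{nh}\le R\le C,\qquad b\le R.\tag{5.3}$$
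In particular $n^{-1}\le C\sqrt{R/n}$ and $\sqrt{R/n}\le Cn^{-\varepsilon/2}R$. The aim is to show that every error term is $\prec\sqrt{R/n}$.

Call a nonrandom function $q(y,y')$, which may depend on $h$, *local* if
$$|q|\le C/h\qquad\text{and}\qquad E|q(y,Y_1)|+E|q(Y_1,y)|\le C\quad\text{for all }y.$$
Write $q_{ij}=q(Y_i,Y_j)$ and, for $i\ne j$,
$$\phi_i=E(q_{ij}\mid Y_i),\qquad\psi_j=E(q_{ij}\mid Y_j),\qquad\theta=Eq_{ij}.$$
We need two lemmas, which are proved after the theorem.

**LEMMA 1.** *Let $q$ be local, with $E\phi_1^2+E\psi_1^2\le CR$. Let $\alpha_i$ and $\beta_j$ be random variables, depending on the sample in any way, with $\alpha_i-1\prec n^{-1/2}$ and $\beta_j-1\prec n^{-1/2}$. Then*
$$\operatorname{av}(\alpha_i\beta_jq_{ij})-\theta\prec\sqrt{R/n}.$$

**LEMMA 2.**
$$\sup_{[0,\tau]}|H_n^*/G-1|\prec n^{-1/2}\qquad\textit{and}\qquad\sup_{[0,\tau]}|\hat H_n/H_n^*-1|=O(n^{-1})\quad a.s.$$

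Take $q_{ij}=\langle e_i,e_j\rangle$, which is local by (5.2). Here $\phi_i=\psi_i=\langle e_i,B\rangle$. By the Schwarz inequality and (5.2),
$$E\phi_1^2\le E\Big[\int|e_1|w\int|e_1|B^2w\Big]\le Cb\le CR.$$
Now write
$$\|\bar f-f\|_w^2=\frac{n-1}n\operatorname{av}q_{ij}+\frac1{n^2}\sum_iq_{ii}.$$
Lemma 1, with unit weights, bounds the deviation of the first term from its mean. By (5.1), the deviation of the second is $\prec n^{-3/2}h^{-1}\le C\sqrt{R/n}$. Therefore
$$\|\bar f-f\|_w^2-R\prec\sqrt{R/n},\qquad\text{and so}\qquad\|\bar f-f\|_w\prec\sqrt R.\tag{5.4}$$

Applied with the kernel $|K|/\int|K|$, (5.4) also shows that $\|n^{-1}\sum_j|k_j|\|_w\prec1$. By Lemma 2, the $j$th summand of $\hat f$ differs from $k_j$ by a relative error $\prec n^{-1/2}$, uniformly on $[0,T]$. Hence $\|\hat f-\bar f\|_w\prec n^{-1/2}$. Since
$$\big|\mathrm{ISE}-\|\bar f-f\|_w^2\big|\le\|\hat f-\bar f\|_w\big(2\|\bar f-f\|_w+\|\hat f-\bar f\|_w\big),$$
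it follows from (5.4) that $\mathrm{ISE}-R\prec\sqrt{R/n}$.

It remains to pass from $\Gamma_n$ to $I_n$. For $h,h'\in I_n$, (A1) gives
$$|K_h|\le Cn,\qquad|K_h-K_{h'}|\le Cn^2|h-h'|^\lambda.$$
Each of $R$, ISE and CV is formed by averaging or integrating polynomials of degree at most two in values of $K_h$. The coefficients do not depend on $h$, and by Lemma 2 they are almost surely bounded for large $n$. Each of the three therefore changes by $O(n^3|h-h'|^\lambda)$ between $h$ and $h'$. Thus, almost surely and uniformly on $I_n$,
$$\text{moving $h$ to the nearest point of $\Gamma_n$ changes $R$, ISE and CV by }O(n^{-1}).\tag{5.5}$$
Since $n^{-1}\le Cn^{-\varepsilon}R$, we obtain, for every $0<\kappa<\varepsilon/2$,
$$\sup_{h\in I_n}|\mathrm{ISE}(h)/R(h)-1|=O(n^{-\kappa})\quad\text{a.s.}\tag{5.6}$$
Together with (5.3), this proves the theorem. □

**PROOF OF LEMMA 1.** For any local $q$, the variables $q_{ij}-\phi_i$, $j\ne i$, are i.i.d. and centered given $Y_i$. Their absolute values and conditional variances are at most $C/h$. Since $nh\ge1$, the second inequality in (5.1) gives
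$$\Big\|\sum_{j\in J}(q_{ij}-\phi_i)\Big\|_p\le C_p\sqrt{n/h}\tag{5.7}$$
for every fixed $J\subset\{1,\ldots,n\}$ and $i\notin J$.

*Unit weights.* Put $\tilde q_{ij}=q_{ij}-\phi_i-\psi_j+\theta$. This is local, both of its conditional means vanish, and
$$\operatorname{av}q_{ij}-\theta=\frac1n\sum_i(\phi_i+\psi_i-2\theta)+\operatorname{av}\tilde q_{ij}.$$
The single sum has bounded, centered terms with variance at most $CR$. By (5.1), its contribution is $\prec\sqrt{R/n}+n^{-1}$.

For the double sum, note that each pair $i\ne j$ satisfies $i\notin J$, $j\in J$ for exactly one quarter of all subsets $J$. Hence
$$\sum_{i\ne j}\tilde q_{ij}=\frac4{2^n}\sum_J\ \sum_{i\notin J}\Big(\sum_{j\in J}\tilde q_{ij}\Big).\tag{5.8}$$
Fix $J$. Given $(Y_j)_{j\in J}$, the sums in parentheses are i.i.d. and centered. Apply the first inequality in (5.1) conditionally, take expectations of the $p$th powers, and use (5.7) for $\tilde q$. This gives
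$$\Big\|\sum_{i\notin J}\sum_{j\in J}\tilde q_{ij}\Big\|_p\le C_p\sqrt n\,\sqrt{n/h}.$$
By the triangle inequality, (5.8) obeys a bound of the same form. So $\operatorname{av}\tilde q_{ij}\prec n^{-1}h^{-1/2}\le C\sqrt{R/n}$, which proves the lemma for unit weights.

*General weights.* Consider the row and column means
$$r_i=\frac1{n-1}\sum_{j\ne i}q_{ij},\qquad s_j=\frac1{n-1}\sum_{i\ne j}q_{ij}.$$
By (5.7) and (5.1), respectively,
$$r_i-\phi_i\prec(nh)^{-1/2}\le C\sqrt R,\qquad\frac1n\sum_i|\phi_i|\prec E|\phi_1|+n^{-1/2}\le C\sqrt R.$$
Thus $n^{-1}\sum|r_i|\prec\sqrt R$, and by symmetry $n^{-1}\sum|s_j|\prec\sqrt R$. Applying (5.7) to the local function $|q|$ gives $\operatorname{av}|q_{ij}|\prec1$.

Let $\eta\prec n^{-1/2}$ be the largest of all the $|\alpha_i-1|$ and $|\beta_j-1|$. The identity $\alpha_i\beta_j-1=(\alpha_i-1)+(\beta_j-1)+(\alpha_i-1)(\beta_j-1)$ gives
$$\big|\operatorname{av}[(\alpha_i\beta_j-1)q_{ij}]\big|\le\frac\eta n\sum_i|r_i|+\frac\eta n\sum_j|s_j|+\eta^2\operatorname{av}|q_{ij}|\prec\sqrt{R/n}.\qquad\square$$

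**PROOF OF LEMMA 2.** Given $X_i$, the count $N_i-1$ is binomial with parameters $n-1$ and $S(X_i)$. So (5.1) gives $N_i/n-S(X_i)\prec n^{-1/2}$. In particular, almost surely for large $n$, $N_i\ge nS(\tau)/2$ whenever $X_i\le\tau$. The second assertion follows, because
$$\hat H_n(t)/H_n^*(t)=\prod_{X_i<t}(1-N_i^{-2})^{1-\Delta_i}.$$

For the first, compare
$$-\log H_n^*(t)=\sum_{X_i<t}(1-\Delta_i)\log\Big(1+\frac1{N_i}\Big)\qquad\text{with}\qquad L_n(t)=\sum_{X_i<t}\frac{1-\Delta_i}{nS(X_i)}.$$
For $t\le\tau$, corresponding terms differ by $\prec n^{-3/2}$. Hence $\sup_{[0,\tau]}|\log H_n^*+L_n|\prec n^{-1/2}$. Also, $L_n(t)$ is an average of bounded i.i.d. variables with mean
$$L(t)=\int_0^t\frac{1-F}{S}\,dH=-\log G(t).$$
Choose $0=t_0\le\cdots\le t_n=\tau$ so that the continuous function $L$ has equal increments. By (5.1), $L_n(t_i)-L(t_i)\prec n^{-1/2}$. Since $L_n$ and $L$ are nondecreasing,
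$$\sup_{[0,\tau]}|L_n-L|\le\max_i|L_n(t_i)-L(t_i)|+L(\tau)/n\prec n^{-1/2}.$$
Thus $\sup_{[0,\tau]}|\log(H_n^*/G)|\prec n^{-1/2}$, which gives the first assertion. □

**PROOF OF THEOREM 4.1.** Put $V_i=\Delta_iw(X_i)/G(X_i)$. This is bounded, vanishes unless $X_i\le T$, and satisfies $E[V_ig(X_i)]=\langle g,f\rangle$ for every bounded nonrandom $g$. This time take
$$q_{ij}=V_ie_j(X_i)-\langle e_j,f\rangle.$$
By (5.2), $|q_{ij}|\le C/h$, $E(|q_{ij}|\mid Y_i)\le C$ and $E(|q_{ij}|\mid Y_j)\le2\langle|e_j|,f\rangle\le C$. So $q$ is local. Moreover $\psi_j=0$, $\theta=0$ and $\phi_i=V_iB(X_i)-\langle B,f\rangle$, whence
$$E\phi_1^2\le E[V_1^2B(X_1)^2]\le C\langle B^2,f\rangle\le Cb\le CR.$$

To express the estimated weights, let $\gamma=G/H_n^*$ on $[0,\tau]$ and $\gamma=1$ elsewhere. Set
$$(\sigma(x),\beta_j)=\begin{cases}(1,\ \gamma(X_j)),&\hat f=f_n,\\(\gamma(x),\ 1),&\hat f=f_n^*,\end{cases}\qquad\quad\alpha_i=\gamma(X_i)\sigma(X_i).$$
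None of these depends on $h$. By Lemma 2, $\alpha_i-1$, $\beta_j-1$ and $\sup|\sigma-1|$ are all $\prec n^{-1/2}$.

On $[0,T]$ we have $\hat f_i=(n-1)^{-1}\sum_{j\ne i}\beta_j\sigma k_j$. Likewise $\hat f=n^{-1}\sum_j\beta_j\sigma k_j$, except that for $f_n$ each nonzero summand carries the further factor $H_n^*(X_j)/\hat H_n(X_j)=1+O(n^{-1})$. Since $\langle|k_j|,f\rangle\le C$, the definitions of CV and ISE give
$$\mathrm{CV}-\mathrm{ISE}=-\|f\|_w^2-2D+O(n^{-1}),\qquad D=\operatorname{av}\beta_j\big[\alpha_iV_ik_j(X_i)-\langle\sigma k_j,f\rangle\big],$$
almost surely and uniformly in $h$. Substituting $k_j=f+e_j$ yields the identity
$$D=\operatorname{av}\beta_j\big[\alpha_iV_if(X_i)-\langle\sigma f,f\rangle\big]+\operatorname{av}(\alpha_i\beta_jq_{ij})+\operatorname{av}\beta_j\big\langle(\alpha_i-\sigma)e_j,f\big\rangle.$$

The first term does not depend on $h$. The second is $\prec\sqrt{R/n}$ by Lemma 1. In the third, every inner product is $\prec n^{-1/2}$ by (5.2), including those with $i=j$. Replacing $\beta_j$ by one and averaging over all $n^2$ pairs therefore changes that term by $\prec n^{-1}$. With $\bar\alpha=n^{-1}\sum_i\alpha_i$, what remains is
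$$\big\langle(\bar\alpha-\sigma)(\bar f-f),f\big\rangle\prec\sqrt{R/n},$$
by the Schwarz inequality and (5.4).

Hence there is a random variable $d_n$, not depending on $h$, such that $\mathrm{CV}-\mathrm{ISE}-d_n\prec\sqrt{R/n}$. By (5.3), (5.5) and (5.6),
$$\rho_n=\sup_{h\in I_n}\frac{|\mathrm{CV}(h)-\mathrm{ISE}(h)-d_n|}{\mathrm{ISE}(h)}=O(n^{-\kappa})\quad\text{a.s.}$$
Finally, for every $h\in I_n$,
$$(1-\rho_n)\,\mathrm{ISE}(\hat h_c)\le\mathrm{CV}(\hat h_c)-d_n\le\mathrm{CV}(h)-d_n\le(1+\rho_n)\,\mathrm{ISE}(h).$$
Taking the infimum over $h$ completes the proof. □

## References

BLUM, J. R. and SUSARLA, V. (1980). Maximal deviation theory of density and failure estimates based on censored data. In *Multivariate Analysis V* (P. R. Krishnaiah, ed.) 213–222. North-Holland, New York.

BOWMAN, A. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71** 353–360.

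CSÖRGŐ, S. and HORVÁTH, L. (1983). The rate of strong uniform consistency for the product-limit estimator. *Z. Wahrsch. verw. Gebiete* **62** 411–426.

DE LA PEÑA, V. H. and GINÉ, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

ERDŐS, L., KNOWLES, A., YAU, H.-T. and YIN, J. (2013). Delocalization and diffusion profile for random band matrices. *Comm. Math. Phys.* **323** 367–416.

FÖLDES, A., REJTŐ, L. and WINTER, B. B. (1981). Strong consistency properties of nonparametric estimators for randomly censored data, II: Estimation of density and failure rate. *Period. Math. Hungar.* **12** 15–29.

GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

HALL, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11** 1156–1174.

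HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

KELEŞ, S., VAN DER LAAN, M. and DUDOIT, S. (2004). Asymptotically optimal model selection method with right censored outcomes. *Bernoulli* **10** 1011–1037.

LERASLE, M., MAGALHÃES, N. and REYNAUD-BOURET, P. (2015). Optimal kernel selection for density estimation. arXiv:1511.02112.

MARRON, J. S. (1985). A comparison of cross-validation techniques in density estimation. North Carolina Institute of Statistics Mimeo Series 1568.

MARRON, J. S. and HÄRDLE, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. *J. Multivariate Anal.* **20** 91–113.

MARRON, J. S. and PADGETT, W. J. (1987). Asymptotically optimal bandwidth selection for kernel density estimators from randomly right-censored samples. *Ann. Statist.* **15** 1520–1535.

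NOLAN, D. and POLLARD, D. (1987). $U$-processes: Rates of convergence. *Ann. Statist.* **15** 780–799.

PATIL, P. N. (1993). On the least squares cross-validation bandwidth in hazard rate estimation. *Ann. Statist.* **21** 1792–1810.

RUDEMO, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9** 65–78.

STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

SUSARLA, V., TSAI, W. Y. and VAN RYZIN, J. (1984). A Buckley–James-type estimator for the mean with censored data. *Biometrika* **71** 624–625.
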